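# Wasserstein Covariance Kernels from as Few as One Draw per Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wasserstein covariance kernel summarizes the dependence over time of a density-valued process. The available theory for its estimation from $n$ subjects at $p$ time points requires the number $N$ of draws from each density to diverge. We show that this requirement can be removed, and determine how far additional time points can replace additional draws. We assume that the densities are supported in a fixed compact interval, that the times are equidistant and that the kernel is Lipschitz continuous. The Wasserstein mean may vary arbitrarily over time. The minimax root mean integrated squared error is then $n^{-1/2}+p^{-1}+(Np)^{-1/2}$ for densities that are uniformly bounded above and below on their supports, and $n^{-1/2}+p^{-1}+(Np)^{-1/3}$ without these bounds, in each case up to logarithmic factors in the last term. For the first class, one draw per density gives the exact rate $n^{-1/2}$ whenever $n=O(p)$. If $p/n\to\infty$, it also gives the same pointwise Gaussian limit as complete observation of the densities.

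## 1. Introduction

Many longitudinal studies record a distribution for each subject at each of a series of times, such as the distribution of age at death for each country and calendar year. To describe the dependence in such data, Petersen & Müller (2019) introduced the Wasserstein covariance kernel. They estimate every density from its own sample of size $N$ and then form the sample covariance of the resulting quantile functions. Suppose that the kernel is Lipschitz, that there are $p$ equidistant times with $n=O(p)$, and that $N\to\infty$. Their Theorem 2 then bounds the $L^2$ error by $O_p(n^{-1/2}+b_N)$, where $b_N$ is the Wasserstein error of the density estimates. They report $b_N=N^{-1/3}$ for Lipschitz densities that are bounded above and below, and $b_N=N^{-1/4}$ in the absence of a lower bound. Their guarantee of the parametric rate thus needs of the order of $n^{5/2}$ or $n^3$ observations per subject.

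Results for one distribution per subject suggest that $N$ must diverge. Following the risk bounds of Bigot et al. (2018), Peng et al. (2026) showed that the Wasserstein mean is in general not identifiable for bounded $N$. Bourarach et al. (2026) obtained sharp minimax rates for the mean and the quantile covariance surface, and these rates tend to zero only if $N\to\infty$. For distribution-valued processes, the theory of Zhou & Müller (2024) also assumes $N\to\infty$. Shirota (2026) allows a bounded number of binary trials per subject, but targets the covariance of a fixed power of a success probability. For ordinary functional data, in contrast, one noisy measurement per time point suffices on a dense grid (Cai & Yuan, 2011; Berger & Holzmann, 2024).

There are two obstacles to a similar result for densities. A quantile function is a nonlinear feature of a distribution, so a single draw is not an unbiased measurement of it. Moreover, a Lipschitz kernel constrains only the deviations from the Wasserstein mean. Densities at adjacent times may be far apart, and their samples cannot simply be merged.

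We show that information can nevertheless be shared across time, without assuming any regularity of the mean. For densities that are bounded above and below, the term $b_N$ can be deleted from the bound of Petersen & Müller (2019), even for $N=1$. Without bounds on the densities it cannot be deleted: for $N=1$ and $p\asymp n$, the best attainable rate is $n^{-1/3}$ up to logarithmic factors. Both statements follow from upper and lower bounds that hold for all $n$, $p$ and $N$. Complete proofs are in the Supplementary Material that follows the Discussion.

## 2. Wasserstein Covariance Kernels

### 2.1. Quantile Representation

Let $\mathcal D$ be the class of densities whose support is a compact interval contained in $[0,1]$. For $B\ge2$, let $\mathcal D_B$ consist of those $f\in\mathcal D$ that satisfy $1/B\le f\le B$ on their support. We call these the unrestricted and the bounded case. The supports need not be known.

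For a process $\mathcal F(y)$ $(0\le y\le1)$ with values in $\mathcal D$, write $X(t;y)$ for the quantile function of $\mathcal F(y)$. The Wasserstein mean has quantile function $\mu(t;y)=E\{X(t;y)\}$. With $Z=X-\mu$, the Wasserstein covariance kernel is
$$
\Sigma_\oplus(y,z)=E\int_0^1Z(t;y)Z(t;z)\,dt .
$$

### 2.2. Sampling Scheme and Minimax Risk

*Assumption 1.* There are $n\ge2$ independent copies $\mathcal F_i$ of $\mathcal F$ and $p\ge2$ times $y_j=(j-1)/(p-1)$. One observes $N\ge1$ draws from each $\mathcal F_i(y_j)$, and all draws are independent given the processes.

*Assumption 2.* For a constant $L>0$ and all arguments in $[0,1]$,
$$
|\Sigma_\oplus(y,z)-\Sigma_\oplus(y',z')|\le L(|y-y'|+|z-z'|).
$$

These are the design and the kernel condition of Petersen & Müller (2019), without their growth conditions on $N$ and $p$. Assumption 2 implies
$$
E\int_0^1\{Z(t;y)-Z(t;z)\}^2dt\le2L|y-z|. \tag{1}
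$$
For $\mathcal C=\mathcal D$ or $\mathcal D_B$, define
$$
\mathcal R(\mathcal C)=\inf_{\hat\Sigma}\sup\Big[E\int_0^1\!\!\int_0^1\{\hat\Sigma(y,z)-\Sigma_\oplus(y,z)\}^2dy\,dz\Big]^{1/2},
$$
where the supremum is over all $\mathcal C$-valued processes that satisfy Assumption 2. Estimators may be randomized, which by convexity does not change $\mathcal R$. Throughout, $c$ and $C$ denote positive constants that depend only on $L$ and, in the bounded case, on $B$.

## 3. Estimation of the Kernel

### 3.1. Linear Functionals of Quantile Functions

List the observations of each subject in time order. This gives an $n\times Np$ array $(W_{ij})$, and from now on $j$ indexes its columns. Column $j$ is observed at time $\tau_j$, and $W_{ij}$ has conditional distribution function $F_{ij}$ and quantile function $X_{ij}=\mu(\cdot\,;\tau_j)+Z_{ij}$.

Fix a set $I$ of $m$ columns whose times lie in an interval of length $h$, and write av for an average. For $n\times m$ arrays of functions on $[0,1]$, put $\langle q,r\rangle=\mathrm{av}_{ij}\int q_{ij}r_{ij}$, with norm $\|\cdot\|$. A vector $(g_i)$ is treated as an array that is constant along rows. The row averages of $q$ are denoted by $\bar q^I$, and $q^c_{ij}=q_{ij}-\mathrm{av}_{i'}q_{i'j}$. Thus $X^c=Z^c$, whatever the mean.

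Let $\rho_t(x)=x\{t-1(x<0)\}$ be the check function (Koenker & Bassett, 1978). If $W$ has quantile function $Q$, then $E\rho_t\{W-Q(t)\}=t\int_0^1Q-\int_0^tQ$; compare Rockafellar & Uryasev (2000). Integration by parts gives, for Lipschitz $g$,
$$
\int_0^1gQ=E\Big[W\int_0^1g+\int_0^1g'(t)\rho_t\{W-Q(t)\}\,dt\Big]. \tag{2}
$$
Since $Q(t)$ minimizes the expected check loss, (2) allows us to estimate linear functionals from the minimal values of quantile regression criteria.

We say that $\omega=(\omega_i)$ is a *weight of size* $\Omega$ if, for all $i$ and $t$,
$$
0<\omega_i(t)\le\Omega,\qquad\|\omega\|^2\le\Omega,\qquad\{\mathrm{av}_{i'}\,\omega_{i'}(t)^2\}^{1/2}\le2\omega_i(t). \tag{3}
$$
For a vector $v$, put $v^\circ=1+(\mathrm{av}_iv_i^2)^{1/2}$, and let $v_+$ and $v_-$ be its positive and negative parts. If $\Omega\ge1$, $|v_i|\le\Omega$ and $\|v\|^2\le\Omega$, the triangle inequality shows that $v_++v^\circ$ and $v_-+v^\circ$ are weights of size $9\Omega$.

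Split $I$ repeatedly into consecutive halves whose sizes differ by at most one, so that only singletons remain after $J=\lceil\log_2m\rceil$ steps. Let $A_l$ average each row over the cells obtained after $l$ steps, and let $H_l=A_l-A_{l-1}$. For a weight of size $\Omega$, define
$$
\Lambda_\omega(q)=\mathrm{av}_{ij}\int_0^1\omega_i(t)\rho_t\{W_{ij}-q_{ij}(t)\}\,dt,\qquad S(q)=\sum_{l=1}^J2^l\|H_lq^c\|^2,
$$
$$
\Phi_I(\omega)=\min_{q\in\mathcal Q}\{\Lambda_\omega(q)+\lambda S(q)\},\qquad\lambda=\{\Omega/(mh)\}^{1/2}. \tag{4}
$$
In the unrestricted case, $\mathcal Q$ consists of all arrays of nondecreasing functions with values in $[0,1]$. In the bounded case, it consists of the additive arrays $q_{ij}=a_i+b_j$ whose entries are $2B$-Lipschitz with values in $[-1,2]$; on these arrays $S$ vanishes. Both sets are convex and compact in $L^2$, and we let $\hat q$ be the minimizer of least norm. Our estimator of $\langle g,\bar X^I\rangle$ is
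$$
T_I(g)=\mathrm{av}_{ij}\Big(W_{ij}\int_0^1g_i\Big)+\Phi_I(v_++v^\circ)-\Phi_I(v_-+v^\circ),\qquad v=g'. \tag{5}
$$

### 3.2. Pilot Estimation

The covariance is quadratic in the quantile functions, so we also need a pilot estimate $\hat g$ of $\bar X^I$. It is computed from a set $I$ of $M$ columns.

In the bounded case, take $M=\lfloor(Np/2)^{1/2}\rfloor$, solve (4) with $\omega=1$, and let $\hat g$ be the vector of row averages of $\hat q$.

In the unrestricted case, a quantile function may rise abruptly at levels that differ between subjects. We locate these levels by bisection and give them greater weight. Let $k\ge0$ be the largest integer for which $K=2^k$ satisfies
$$
K^2\le n,\qquad K\le p,\qquad k^2K^3\le Np. \tag{6}
$$
If $k=0$, we estimate the kernel by zero. Otherwise take $M=k^2K^2$, and draw disjoint subsets $I_1,\ldots,I_k$ of $I$ uniformly at random, with sizes $m_l=\lfloor M(2^l/K)^{1/2}/4\rfloor$. These sizes are positive and their sum is at most $M$.

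Nondecreasing functions from $(0,1)$ to $[0,1]$ are extended by $0$ for $t\le0$ and by $1$ for $t\ge1$. Start with $G_0=1/2$ on $(0,1)$ for every subject. At step $l=1,\ldots,k$, put
$$
s=2^{-l},\qquad G^\pm(t)=G_{l-1}(t\pm s),\qquad w=(G^+-G^-)/s .
$$
Since $0\le w_i\le2^l$ and $\int_0^1 w_i\le2$, the vector $w+w^\circ$ is a weight of size $18\cdot2^l$. Solve (4) on $I_l$ with this weight, let $\tilde G$ be the row averages of the solution, and set $G_l=\mathrm{median}(G^-,\tilde G,G^+)$ on $(0,1)$. The components of $G_l$ are again nondecreasing. The pilot is
$$
\hat g(t)=K\int_t^{t+1/K}G_k(u)\,du .
$$
It satisfies $0\le\hat g_i'\le K$ and $\int_0^1\hat g_i'\le1$, so the weights in $T_I(\hat g^c)$ have size $9K$. In the bounded case they have size $C$.

### 3.3. Wasserstein Covariance Estimation

In both cases $2M\le Np$. To each grid time assign $2M$ consecutive columns, including one observed at that time. To each $y$ assign the columns of its nearest grid time. Their times, together with $y$, lie in an interval of length
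$$
h=4M/(Np)+4/p .
$$
Let $I(y)$ be the even-numbered columns among them, and let $g^y=\hat g^c$ be the centred pilot computed from the odd-numbered ones. As is usual for quadratic functionals (Bickel & Ritov, 1988), we correct the plug-in estimate by linear terms:
$$
\tilde\Sigma(y,z)=T_{I(y)}(g^z)+T_{I(z)}(g^y)-\langle g^y,g^z\rangle . \tag{7}
$$
To obtain bounds on second moments, compute (7) separately on five disjoint groups of $\lfloor n/5\rfloor$ subjects, and let $\hat\Sigma$ be the pointwise median. For $n<10$, put $\hat\Sigma=0$. Neither construction uses $L$, while the one for the bounded case uses $B$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. If $\mathcal F$ takes values in $\mathcal D_B$, the estimator for the bounded case satisfies*
$$
\sup_{y,z}\big[E\{\hat\Sigma(y,z)-\Sigma_\oplus(y,z)\}^2\big]^{1/2}\le C\{n^{-1/2}+p^{-1}+(Np)^{-1/2}\}.
$$
*If $\mathcal F$ takes values in $\mathcal D$, the estimator for the unrestricted case satisfies the same bound with $(Np)^{-1/2}$ replaced by $(Np)^{-1/3}(\log n)^{2/3}$.*

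In the bounded case, the cost of not observing the densities can be of smaller order than $n^{-1/2}$. Let $\Sigma_n(y,z)=\langle X(\cdot\,;y)^c,X(\cdot\,;z)^c\rangle$ be the sample Wasserstein covariance of the $n$ completely observed processes.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $\mathcal F$ takes values in $\mathcal D_B$. Then the estimator (7) for the bounded case, computed from all subjects, satisfies*
$$
\sup_{y,z}E|\tilde\Sigma(y,z)-\Sigma_n(y,z)|\le C\{n^{-1}+p^{-1}+(Np)^{-1/2}\}.
$$
*Consequently, for a fixed process and fixed $y,z$, if $n$, $p^2/n$ and $Np/n$ all diverge, then $n^{1/2}\{\tilde\Sigma(y,z)-\Sigma_\oplus(y,z)\}$ converges weakly to a centred Gaussian variable with variance $\mathrm{var}\{\int_0^1Z(t;y)Z(t;z)\,dt\}$.*

## 4. Lower Bounds and Sampling Designs

None of the exponents in Theorem 1 can be improved.

**Theorem 3.** *Under Assumption 1,*
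$$
\mathcal R(\mathcal D_B)\ge c\{n^{-1/2}+p^{-1}+(Np\log n)^{-1/2}\},\qquad
\mathcal R(\mathcal D)\ge c\{n^{-1/2}+p^{-1}+(Np\log n)^{-1/3}\}.
$$
*Both bounds remain valid if the Wasserstein mean is required to be constant in time. The bound $c(n^{-1/2}+p^{-1})$ remains valid if the densities in $\mathcal D_B$ are further required to have support $[0,1]$ and to satisfy $|f'|\le2$.*

The last terms come from two stationary processes that are constant on short random blocks of time. In one, the blocks are independent. In the other, a hidden sign for each subject creates a positive Wasserstein covariance at all lags. The sign shifts the mean quantile function, but has an exponentially small effect on the distribution of the observations in a block. Comparison with Theorem 1 shows that an arbitrary mean costs at most a logarithmic factor relative to a constant one.

Theorems 1 and 3 give the following requirements on the number of observations per subject.

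**Corollary 1.** *Consider a sequence of designs satisfying Assumption 1. For either class, $\mathcal R=O(n^{-1/2})$ requires $p\gtrsim n^{1/2}$. Given this, the following conditions are respectively necessary and sufficient.*

| Class | Necessary | Sufficient |
|---|---|---|
| $\mathcal D_B$ | $Np\gtrsim n/\log n$ | $Np\gtrsim n$ |
| $\mathcal D$ | $Np\gtrsim n^{3/2}/\log n$ | $Np\gtrsim n^{3/2}(\log n)^2$ |

Thus the exponents $5/2$ and $3$ mentioned in the Introduction are reduced to $1$ and $3/2$, and no further reduction is possible over these classes. Moreover, $\mathcal R(\mathcal D_B)\asymp n^{-1/2}+p^{-1}$, with no logarithmic factor, whenever $Np\gtrsim\min(n,p^2)$. This includes every design with $n=O(p)$.

## 5. Discussion

Consistent estimation of the Wasserstein covariance kernel does not require a consistent estimate of each density from its own sample. When $p\gtrsim n^{1/2}$, the rates depend on $N$ and $p$ only through their product, up to logarithmic factors. Observations may then be collected either as replicates or at additional times.

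Several questions remain open. The last terms in Theorems 1 and 3 differ by a factor $(\log n)^{1/2}$ in the bounded case and $\log n$ in the unrestricted case. For densities with uniformly bounded derivatives, our bounds match when $Np\gtrsim\min(n,p^2)$, but faster rates may be possible for sparser designs. The least favourable processes have jumps in time, which Assumption 2 permits, so smoother kernels may also admit faster rates. Finally, although (4) is a convex program, we have not studied its numerical implementation.

## Supplementary Material

### S1. The Weighted Quantile Fit

The excess check loss is
$$
e_{ij}(t,x)=\int_{X_{ij}(t)}^x\{F_{ij}(u)-t\}\,du\ge0,\qquad\mathcal E_\omega(q)=\mathrm{av}_{ij}\int_0^1\omega_i(t)e_{ij}\{t,q_{ij}(t)\}\,dt .
$$

**Lemma 1.** *Let $I$, $m$, $h$ and $J$ be as in Section 3.1. Let $\omega$ be a weight of nonrandom size $\Omega$ that, given the processes, is independent of the data in $I$. Put $\eta=\Omega(n^{-1}+m^{-1})+J(\Omega h/m)^{1/2}$ in the unrestricted case and $\eta=\Omega(n^{-1}+m^{-1}+h)$ in the bounded case. Then*
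$$
E\,\mathcal E_\omega(\hat q)\le C\eta,\qquad E|\Phi_I(\omega)-\Lambda_\omega(X)|\le C\eta .
$$

The proof uses an offset Rademacher process (Liang et al., 2015). Symmetrization and contraction are also applied to two-way quantile regression by Chiang et al. (2026). We need the following form of the contraction inequality (Meir & Zhang, 2003, Lemma 5). If $\sigma_a$ are finitely many independent random signs, and $A,\phi_a,\psi_a$ are bounded functions with $|\phi_a(x)-\phi_a(x')|\le|\psi_a(x)-\psi_a(x')|$ for all $x,x'$, then
$$
E\sup_x\Big\{A(x)+\sum_a\sigma_a\phi_a(x)\Big\}\le E\sup_x\Big\{A(x)+\sum_a\sigma_a\psi_a(x)\Big\}. \tag{8}
$$

*Proof.* Put $V=\mathcal E_\omega+\lambda S$ and
$$
\nu(q)=\Lambda_\omega(q)-\Lambda_\omega(X)-\mathcal E_\omega(q)=\mathrm{av}_{ij}\int_0^1\omega_i(t)\int_{X_{ij}(t)}^{q_{ij}(t)}\{1(W_{ij}\le u)-F_{ij}(u)\}\,du\,dt .
$$
We first show, conditionally on the processes and on $\omega$, that
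$$
E\sup_{q\in\mathcal Q}\{-\nu(q)-V(q)/2\}\le C\eta . \tag{9}
$$

*Step 1: symmetrization.* Both $\nu$ and $V$ are integrals over $t$ of functions $\nu_t$ and $V_t$ of the matrix $q(t)$. Move the supremum inside the integral. It is then taken over matrices $x$ with entries in $[-1,2]$, which are additive in the bounded case.

For fixed $t$, symmetrize with an independent copy $W'$ and signs $\sigma_{ij}$. The resulting summands are
$$
\sigma_{ij}\,\omega_i(t)\int_{X_{ij}(t)}^{x_{ij}}\{1(W'_{ij}\le u)-1(W_{ij}\le u)\}\,du,
$$
and they are $\omega_i(t)$-Lipschitz in $x_{ij}$. By (8), the left side of (9) is at most
$$
\int_0^1E\sup_x\{(\xi,x)-V_t(x)/2\}\,dt,\qquad\xi_{ij}=\omega_i(t)\sigma_{ij},
$$
where $(\xi,x)=\mathrm{av}_{ij}\xi_{ij}x_{ij}$, with norm $|\cdot|$.

Let $P$ be the orthogonal projection onto additive matrices. Since $x=Px+\sum_lH_lx^c$,
$$
(\xi,x)=(P\xi,X(t))+(P\xi,x-X(t))+\sum_{l=1}^J(H_l\xi,H_lx^c). \tag{10}
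$$
The first term does not depend on $x$ and has mean zero.

*Step 2: the nonadditive part.* The sum in (10) vanishes in the bounded case. In the unrestricted case, its $l$th term minus the corresponding part of $V_t/2$ is
$$
(H_l\xi,H_lx^c)-\lambda2^{l-1}|H_lx^c|^2\le|H_l\xi|^2/(\lambda2^{l+1}).
$$
On each row, $H_l$ is an orthogonal projection of rank at most $2^{l-1}$, so $E|H_l\xi|^2\le2^{l-1}m^{-1}\mathrm{av}_i\omega_i(t)^2$. The total contribution is at most $J\Omega/(4\lambda m)\le\eta$.

*Step 3: the additive part.* The entry $(P\xi)_{ij}$ is the row average plus the column average minus the overall average of $\xi$. By the last condition in (3), $s_{ij}(t)=2(P\xi)_{ij}/\omega_i(t)$ is a linear combination of independent signs with variance at most $\epsilon^2=C(n^{-1}+m^{-1})$. Hence $\mathrm{pr}\{|s_{ij}(t)|>v\}\le2\exp\{-v^2/(2\epsilon^2)\}$ for every $t$.

In cell $(i,j)$, the second term of (10) minus the remaining part of $V_t/2$ equals
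$$
\frac{\omega_i(t)}2\int_{X_{ij}(t)}^{x_{ij}}\{s_{ij}(t)+t-F_{ij}(u)\}\,du\le\frac\Omega2\int_{-1}^2\{|s_{ij}(t)|-|F_{ij}(u)-t|\}_+\,du .
$$
For each $u$,
$$
\int_0^1E\{|s_{ij}(t)|-|F_{ij}(u)-t|\}_+\,dt\le4\int_0^\infty\!\!\int_a^\infty e^{-v^2/(2\epsilon^2)}\,dv\,da=4\epsilon^2 .
$$
This part therefore contributes at most $6\Omega\epsilon^2$, which proves (9).

*Step 4: a comparison array.* We exhibit $q^*\in\mathcal Q$, depending only on the processes, with $EV(q^*)\le C\eta$.

In the unrestricted case take $q^*=X$, so that $V(q^*)=\lambda S(X)$. After $l-1$ splits, each cell has at most $2^{2-l}m$ columns, and the time spans of the cells sum to at most $h$. By (1),
$$
E\|H_lX^c\|^2\le E\|Z-A_{l-1}Z\|^2\le2^{2-l}Lh .
$$
Thus $EV(q^*)\le4\lambda JLh\le C\eta$.

In the bounded case fix $j_0\in I$ and take $q^*_{ij}=\mu(\cdot\,;\tau_j)+Z_{ij_0}$. Quantile functions of densities in $\mathcal D_B$ are nondecreasing and $B$-Lipschitz, so $q^*\in\mathcal Q$. Also $e_{ij}(t,x)\le B\{x-X_{ij}(t)\}^2/2$, and (1) gives $EV(q^*)\le\Omega BLh$.

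*Step 5: conclusion.* By the definition of $\hat q$,
$$
U:=\Phi_I(\omega)-\Lambda_\omega(X)=V(\hat q)+\nu(\hat q)\le V(q^*)+\nu(q^*)=:U^* .
$$
Conditionally, $\nu(q^*)$ is an average of $nm$ independent centred variables bounded by $2\Omega$. Since $2(nm)^{-1/2}\le n^{-1}+m^{-1}$, Step 4 gives $E|U^*|\le C\eta$. By (9), $EU\ge EV(\hat q)/2-C\eta$. Hence $EV(\hat q)\le C\eta$, and $E|U|\le E|U^*|+E(U^*-U)\le C\eta$. ∎

### S2. Accuracy of the Pilot

Let $h$ be as in Section 3.3. Put $\varepsilon=h+n^{-1}+M^{-1}$ in the bounded case and $\varepsilon=1/K$ in the unrestricted case. In the latter, (6) gives $h\le8/K$.

**Lemma 2.** *If the times of the $M$ columns in $I$ lie in an interval of length $h$, then $E\|\hat g-\bar X^I\|^2\le C\varepsilon$.*

*Proof in the bounded case.* By Jensen's inequality and Lemma 1, it suffices to show that $\int\Delta^2\le C\int e$ in each cell, where $\Delta=\hat q_{ij}-X_{ij}$ and $e(t)=e_{ij}\{t,\hat q_{ij}(t)\}$. By symmetry we consider only $0\le t\le1/2$.

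The lower bound on the density gives
$$
e(t)\ge\tfrac12|\Delta(t)|\min\{|\Delta(t)|/(2B),\,t\}.
$$
Hence $\Delta(t)^2\le24Be(t)$ whenever $|\Delta(t)|\le12Bt$. Let $a$ be the largest $t\in[0,1/2]$ with $|\Delta(t)|\ge12Bt$. As $|\Delta|\le2$, we have $a\le1/12$, and by continuity $|\Delta(a)|=12Ba$. Since $\Delta$ is $3B$-Lipschitz, $|\Delta|\le15Ba$ on $[0,a]$ and $|\Delta|\ge9Ba$ on $[a,2a]$. Therefore
$$
\int_0^{1/2}\Delta^2\le4\int_a^{1/2}\Delta^2\le96B\int_0^{1/2}e .
$$

*Proof in the unrestricted case.* We suppress the subject index and write $\bar X=\bar X^I$. Define
$$
\Delta_l^+(t)=\{G_l(t)-\bar X(t+2^{-l})\}_+,\qquad\Delta_l^-(t)=\{\bar X(t-2^{-l})-G_l(t)\}_+ .
$$
These functions vanish outside $(0,1)$, and they vanish identically for $l=0$.

Consider step $l$, with $s=2^{-l}$. Since $G_l\le G^+$ and $G_l\le\max(G^-,\tilde G)$,
$$
\Delta_l^+(t)\le\Delta_{l-1}^+(t-s)+\min\big[s\,w(t),\ \{\tilde G(t)-\bar X(t+s)\}_+\big]. \tag{11}
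$$
For $x\in[0,1]$ we have $s\{x-X_{ij}(t+s)\}_+\le e_{ij}(t,x)$. Indeed, the left side is zero if $t+s\ge1$, and otherwise $F_{ij}(u)-t\ge s$ for $u\ge X_{ij}(t+s)$.

Let $\bar e(t)$ be the average of $e_{ij}\{t,\hat q_{ij}(t)\}$ over $j\in I_l$. Averaging the last inequality gives $\{\tilde G(t)-\bar X^{I_l}(t+s)\}_+\le\bar e(t)/s$. Since $\min(sw,\bar e/s)\le(w\bar e)^{1/2}$, (11) yields
$$
\Delta_l^+(t)\le\Delta_{l-1}^+(t-s)+\{w(t)\bar e(t)\}^{1/2}+|\bar X^{I_l}-\bar X|(t+s). \tag{12}
$$
Reflection gives the same inequality for $\Delta_l^-$, with the signs of the shifts reversed.

Put $\theta_l=2^l/K$. We have $m_l\ge k^2K^2\theta_l^{1/2}/8$, $n\ge K^2$, $h\le8/K$ and $\lceil\log_2m_l\rceil\le Ck$. The weight at step $l$ uses only the data in $I_1,\ldots,I_{l-1}$. Lemma 1, applied conditionally on the choice of the subsets, therefore gives
$$
E\langle w,\bar e\rangle\le C\Big\{\frac{2^l}n+\frac{2^l}{m_l}+k\Big(\frac{2^lh}{m_l}\Big)^{1/2}\Big\}\le\frac{C\theta_l^{1/4}}K .
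$$
As $I_l$ is a simple random sample from $I$, we also have $E\|\bar X^{I_l}-\bar X\|^2\le1/m_l$. Minkowski's inequality applied to (12) now shows that
$$
(E\|\Delta_k^\pm\|^2)^{1/2}\le C\sum_{l=1}^k\big(\theta_l^{1/8}K^{-1/2}+\theta_l^{-1/4}K^{-1}\big)\le CK^{-1/2}.
$$

Finally,
$$
|\hat g-\bar X|(t)\le\Delta_k^+(t)+\Delta_k^-(t)+\{\bar X(t+1/K)-\bar X(t-1/K)\}+\{G_k(t+1/K)-G_k(t)\}.
$$
Each expression in braces takes values in $[0,1]$ and has integral at most $2/K$, so its squared norm is at most $2/K$. ∎

### S3. Proofs of Theorems 1 and 2

The pilots use only odd columns, so given the processes they are independent of the data in $I(y)$ and $I(z)$. This is also true when $y=z$.

By Lemma 1, replacing each $\Phi_I(\omega)$ in $T_{I(y)}(g^z)$ by $\Lambda_\omega(X)$ causes an expected absolute error of at most $C\varepsilon$. In the unrestricted case this uses $\Omega=9K$, $m=k^2K^2$ and $J\le Ck$. The two weights differ by $(g^z)'$. After the replacement, $T_{I(y)}(g^z)$ is therefore an average of $nM$ conditionally independent variables of the form in (2), each bounded by $\sup|g^z_i|+\int|(g_i^z)'|\le C$.

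Put $\zeta^y=(\bar X^{I(y)})^c$. Since $g^z$ is centred and $(nM)^{-1/2}\le\varepsilon$, it follows that
$$
E|T_{I(y)}(g^z)-\langle g^z,\zeta^y\rangle|\le C\varepsilon .
$$
Centring removes the mean, so by (1) the centred row averages over the odd and the even columns have expected squared distance at most $2Lh$. With Lemma 2, this gives $E\|g^y-\zeta^y\|^2\le C\varepsilon$. The identity
$$
\langle g^z,\zeta^y\rangle+\langle g^y,\zeta^z\rangle-\langle g^y,g^z\rangle=\langle\zeta^y,\zeta^z\rangle-\langle g^y-\zeta^y,g^z-\zeta^z\rangle
$$
then implies $E|\tilde\Sigma(y,z)-\langle\zeta^y,\zeta^z\rangle|\le C\varepsilon$.

In $\langle\zeta^y,\zeta^z\rangle$ and in $\Sigma_n(y,z)$, replacing sample centring by population centring causes an expected absolute error of at most $1/n$. Their difference then becomes the average of the independent variables
$$
\int_0^1\{\bar Z_i^{I(y)}(t)\bar Z_i^{I(z)}(t)-Z_i(t;y)Z_i(t;z)\}\,dt .
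$$
These have means of modulus at most $2Lh$ by Assumption 2, and second moments at most $Ch$ by (1). Since $(h/n)^{1/2}\le h+n^{-1}$, we obtain
$$
E|\tilde\Sigma(y,z)-\Sigma_n(y,z)|\le C\varepsilon . \tag{13}
$$
In the bounded case, $\varepsilon\le C\{n^{-1}+p^{-1}+(Np)^{-1/2}\}$. Theorem 2 follows from (13) and the central limit theorem for $\Sigma_n(y,z)$.

In the unrestricted case, the maximality of $k$ in (6) and the bound $k+1\le C\log n$ give
$$
\varepsilon\le C\{n^{-1/2}+p^{-1}+(Np)^{-1/3}(\log n)^{2/3}\}.
$$
This includes the case $k=0$, in which (13) is trivial.

Since $E|\Sigma_n(y,z)-\Sigma_\oplus(y,z)|\le Cn^{-1/2}$, each of the five independent estimates has expected absolute error at most $r$, where $r$ is a constant multiple of the rate in Theorem 1. If the median has error greater than $x$, so do at least three of the estimates. By Markov's inequality, this has probability at most $10(r/x)^3$. The mean squared error of the median is thus at most $r^2+\int_r^\infty20r^3x^{-2}dx=21r^2$. For $n<10$ the claim follows from $|\Sigma_\oplus|\le1$. ∎

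### S4. Two Nearly Indistinguishable Mixtures

The use of two priors follows Lepski et al. (1999). Moment matching plays the corresponding role for binomial mixtures in Vinayak et al. (2019), and for random quantile functions in Bourarach et al. (2026). We use priors whose difference has no low frequencies, as in lower bounds for deconvolution (Fan, 1991).

The density $\kappa(x)=\{3/(2\pi)\}(\sin x/x)^4$ has a finite second moment, and its characteristic function vanishes outside $(-4,4)$. Hence
$$
\pi_\pm(x)=\kappa(x)(1\pm\cos6x)
$$
are symmetric probability densities.

Let $f_0$ be a density on $[0,1]$ that spreads mass $\alpha\le1/2$ uniformly over each of $[0,1/3]$ and $[2/3,1]$. Obtain $f_\theta$ by multiplying $f_0$ by $1+\theta$ on the first interval and by $1-\theta$ on the second, and let $Q_\theta$ be its quantile function. Take $\theta=\sin(\delta x)/4$, where $x\sim\pi_\pm$. Let $P_\pm^m$ be the joint law of $m$ draws from the same random density $f_\theta$, and put
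$$
\mu_\pm=E_\pm Q_\theta,\qquad V_\pm=E_\pm\int_0^1(Q_\theta-\mu_\pm)^2 .
$$

**Lemma 3.** *If $0<m\delta^2\le2$, the total variation distance between $P_+^m$ and $P_-^m$ is at most $\exp\{-2/(m\delta^2)\}$.*

*Proof.* The likelihood $\ell_u(x)=\prod_{r=1}^mf_{\sin(\delta x)/4}(u_r)$ is an entire function of $x$, bounded on horizontal strips. For real $a,b$ we have $|1\pm\sin(a+\mathrm ib)|=\cosh b\pm\sin a$. By convexity, $|1+\theta|+|1-\theta|\le2\cosh b$ when $\theta=\sin(a+\mathrm ib)/4$. Consequently
$$
\int|\ell_u(x+\mathrm ib)|\,du\le\cosh^m(\delta b)\le e^{m\delta^2b^2/2}.
$$
Moreover, $|\kappa(x+\mathrm ib)|\le\{3/(2\pi)\}e^{4b}(x^2+b^2)^{-2}$, which has integral at most $e^{4b}$ for $b\ge1$.

The total variation distance is at most $\int|\int\ell_u(x)\kappa(x)e^{6\mathrm ix}dx|\,du$. The decay of $\kappa$ allows the inner contour to be moved to $\mathbb R+\mathrm ib$, which gives the bound $\exp(-2b+m\delta^2b^2/2)$. Take $b=2/(m\delta^2)\ge1$. ∎

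**Lemma 4.** *Let $d=2$ in the bounded case and $d=1$ in the unrestricted case. For every sufficiently small $\delta$, one can choose $f_0$ so that all $f_\theta$ with $|\theta|\le1/4$ belong to the respective class and*
$$
V_\pm\le C\delta^d,\qquad\int_0^1(\mu_+-\mu_-)^2\ge c\delta^d .
$$

*Proof in the bounded case.* Let $\gamma$ be the multiple of $3\pi$ nearest to $72/\delta$. Take $\alpha=1/3$ and
$$
Q_0(t)=t+(2\gamma)^{-1}\sin(\gamma t)\,1(1/3\le t\le2/3).
$$
Then $2/3\le f_\theta\le2$. The distribution functions of $f_\theta$ and $f_0$ differ by at most $|\theta|/3$, and $Q_0$ is $3/2$-Lipschitz. Hence $|Q_\theta-Q_0|\le|\theta|/2\le\delta|x|/8$, which gives $V_\pm\le C\delta^2$.

For $5/12\le t\le7/12$ we have $Q_\theta(t)=Q_0(t-\theta/3)$. By the symmetry of the priors, on this interval
$$
\mu_+(t)-\mu_-(t)=\frac{\sin\gamma t}{2\gamma}\int\cos\{\gamma\sin(\delta x)/12\}\,2\kappa(x)\cos6x\,dx .
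$$
As $\delta\to0$, the integral tends to $\int\kappa(x)(1+\cos12x)\,dx=1$. This gives the required separation.

*Proof in the unrestricted case.* First take $\alpha=1/2$. Then
$$
\big|Q_\theta(t)-2t/3-\tfrac131\{t>(1+\theta)/2\}\big|\le|\theta|/3 .
$$
Thus $\int(Q_\theta-Q_0)^2\le C|\theta|$, and $V_\pm\le C\delta$. For fixed $u$, dominated convergence gives
$$
(\mu_+-\mu_-)(1/2+\delta u/8)\to\frac23\int_{-\infty}^u\kappa(x)\cos6x\,dx\qquad(\delta\to0).
$$
The limit is continuous and not identically zero. By Fatou's lemma, $\liminf\delta^{-1}\int(\mu_+-\mu_-)^2>0$.

To make the support an interval, take $\alpha<1/2$ and spread the remaining mass uniformly over the middle third. On $[0,1]$ the squared Wasserstein distance is bounded by the total variation distance, so this changes each $Q_\theta$ by at most $C(1-2\alpha)^{1/2}$ in $L^2$. For each $\delta$, choose $\alpha$ so close to $1/2$ that both bounds persist, with constants changed by at most a factor of two. ∎

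### S5. Proof of Theorem 3

We use Le Cam's two-point bound (Tsybakov, 2009, Section 2.4). If two admissible processes give data distributions at total variation distance at most $1/2$, then $\mathcal R$ is at least a universal constant times the $L^2$ distance between their kernels. It suffices to treat the three terms separately.

*The first two terms.* Consider
$$
X(t;y)=t+\xi a(y)t(1-t)/4,
$$
where $E\xi=0$, $|\xi|\le1$ and $0\le a\le1$. The densities have support $[0,1]$, take values in $[4/5,4/3]$ and satisfy $|f'|\le2$. The Wasserstein mean is uniform, and $\Sigma_\oplus(y,z)=E(\xi^2)a(y)a(z)/480$.

For the term $n^{-1/2}$, take $a=1$ and let $\xi$ be symmetric on $\{-1,0,1\}$, with $\mathrm{pr}(\xi\ne0)$ equal to $1/2$ or to $1/2+n^{-1/2}/4$. Even if all $\xi_i$ are observed, the Kullback–Leibler divergence of the second law from the first is at most $1/4$. Pinsker's inequality then bounds the total variation distance by $1/2$, while the kernels differ by $cn^{-1/2}$.

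For the term $p^{-1}$, let $\xi$ be a random sign, and compare $a=1$ with $a(y)=1-\min(L,1)\min_j|y-y_j|$. Both processes satisfy Assumption 2 and give the same data distribution. Their kernels are at distance at least $c/p$.

*The last term.* Let $d$ be as in Lemma 4 and put $r=(Np\log n)^{-d/(d+2)}<1$. We may suppose that $r\ge\max(n^{-1/2},p^{-1})$, since otherwise the bounds already proved suffice. Put $h=r/4$ and $\delta=c_0r^{1/d}$, where $c_0$ is small enough that Lemma 4 applies and $V_\pm\le Lh$.

Each subject has a sign $\varsigma$ and an independent uniform variable $U$ on $[0,1]$. Divide time into the blocks $[(U+a)h,(U+a+1)h)$, $a\in\mathbb Z$. For each block, independently draw $x\sim\pi_\varsigma$, and let $\mathcal F(y)=f_{\sin(\delta x)/4}$ throughout that block. Under the first hypothesis $\varsigma=+$, and under the second $\varsigma$ is uniform on $\{+,-\}$. Under both, the Wasserstein mean is constant in time.

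Two times $y,z$ share a block with probability $(1-|y-z|/h)_+$. The two kernels are therefore
$$
V_+\Big(1-\frac{|y-z|}h\Big)_+\quad\text{and}\quad\frac{V_++V_-}2\Big(1-\frac{|y-z|}h\Big)_++\frac14\int_0^1(\mu_+-\mu_-)^2 .
$$
Both satisfy Assumption 2. By Lemma 4, they differ by at least $cr$ on the set $|y-z|\ge1/4$, which has area $9/16$.

Condition on the variables $U$ and the signs. The blocks are then independent, and at most $n(h^{-1}+2)\le6n^{3/2}$ of them contain observations. Each contains $m\le N(ph+1)\le2Npr$ observations, so that
$$
m\delta^2\le2c_0^2Np\,r^{1+2/d}=2c_0^2/\log n .
$$
For small $c_0$, Lemma 3 applies to every block. By subadditivity over blocks and convexity, the total variation distance between the two data distributions is at most $6n^{3/2-1/c_0^2}$. This is at most $1/2$ for all $n\ge2$ if $c_0$ is small enough. Hence $\mathcal R\ge cr$. ∎
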